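# Graph Laplacians at Kinks: A Short Proof by Rescaling the Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorems of Pal and Tewodrose on the Gaussian graph Laplacian of a manifold with kinks, for a $C^2$ metric, a $C^2$ density and an integrable $C^3$ function. The proof applies at every point where the directions tangent to the border form a Lebesgue-null set. This includes interior points, Lipschitz directionally differentiable border points, and cusps, understood as points where the domain or its complement has a null tangent cone. One use of dominated convergence handles all these points, for both the intrinsic and the Euclidean distance. For bandwidths $t_n\to0$, the rescaled empirical operator converges in probability if $nt_n^{d/2}\to\infty$, and almost surely if $nt_n^{d/2}/\ln n\to\infty$. No tail assumption beyond integrability is needed.

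## 1. From Samples to an Operator

Let $X_1,X_2,\dots$ be independent samples from a probability measure $p\,\mathrm{vol}_g$ on a $d$-dimensional Riemannian manifold $(M,g)$, whose boundary (or *border*) may be singular. Fix $x\in M$, and let $\rho(y)$ be either of the following distances from $x$ to $y$.

- The *intrinsic* distance is the infimum of the lengths of piecewise $C^1$ curves in $M$ from $x$ to $y$. It is $+\infty$ if there is no such curve.
- The *extrinsic* distance is $\|x-y\|_{\mathbb R^D}$, when $M$ is smoothly and isometrically embedded in $\mathbb R^D$.

For $t>0$, the **continuous** and **discrete graph Laplacians** at $x$ are

$$L_tf(x)=\frac1{t^{d/2+1}}\int_M e^{-\rho(y)^2/t}\big(f(x)-f(y)\big)\,p(y)\,d\mathrm{vol}_g(y),$$

$$L_{n,t}f(x)=\frac1{n\,t^{d/2+1}}\sum_{j=1}^n e^{-\rho(X_j)^2/t}\big(f(x)-f(X_j)\big).$$

Pal and Tewodrose (2025a) state the asymptotics of these operators at singular border points, with proofs in the longer paper (2025b).

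Near such a point, shortest paths may bend around the border, so $\rho$ is hard to expand. The proof below avoids expanding it on a neighborhood. Dominating the rescaled kernel requires only a lower bound for $\rho$, and obstacles can only lengthen paths. Finding its limit almost everywhere requires an upper bound only along rays that stay in $M$, and there the ray itself is an admissible path.

## 2. From Kinks to Cones

We use only the following local structure of a manifold with kinks. The space $M$ is Hausdorff, and a chart identifies an open neighborhood of $x$ with a relatively open subset of $\overline\Omega$, where $\Omega\subset\mathbb R^d$ is open and $x$ corresponds to $0$. Functions, metrics and maps are $C^k$ if, in charts, they locally have $C^k$ extensions to open subsets of $\mathbb R^d$.

The *inward sector* $I\subset T_xM\simeq\mathbb R^d$ is the cone of initial velocities of $C^1$ curves in $M$ starting at $x$. The *Bouligand tangent cone* at $0$ of a set $A\subset\mathbb R^d$ is

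$$T(A)=\{v:\ s_kv_k\in A\text{ for some sequences } s_k\downarrow0,\ v_k\to v\}.$$

Three kinds of points are considered.

- The point $x$ is *interior* if $0\in\Omega$.
- It is an *LCDD border point* if, after a rigid motion, $\Omega$ agrees near $0$ with $\{(y',y_d):y_d>\gamma(y')\}$. Here $\gamma$ is Lipschitz, $\gamma(0)=0$, and $\gamma'(0;w)=\lim_{s\downarrow0}\gamma(sw)/s$ exists for every $w$. This limit is automatically Lipschitz in $w$.
- It is a *cusp* if $0\in\partial\Omega$ and $T(\overline\Omega)$ is Lebesgue-null. We also allow re-entrant cusps, where $T(\mathbb R^d\setminus\Omega)$ is null instead.

The note (2025a) describes cusps through an example, which is treated in Section 4.1. The only property of $x$ that we use is

$$T(\partial\Omega)\ \text{ has Lebesgue measure zero.}\tag{N}$$

This does not depend on the chart. Indeed, a diffeomorphism $\Phi$ fixing $0$ satisfies $\Phi(s_kv_k)/s_k\to d_0\Phi(v)$, so it acts on tangent cones by a linear isomorphism.

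**Lemma 2.1.** *Condition (N) holds at interior points, LCDD border points and cusps.*

**Proof** At an interior point $T(\partial\Omega)$ is empty. At a cusp, use $\partial\Omega=\overline\Omega\cap(\mathbb R^d\setminus\Omega)$. At an LCDD point, if $s_kv_k\in\partial\Omega$ with $s_k\downarrow0$ and $v_k\to v$, the Lipschitz bound gives

$$v_d=\lim_k\frac{\gamma(s_kv_k')}{s_k}=\lim_k\frac{\gamma(s_kv')}{s_k}=\gamma'(0;v').$$

So $T(\partial\Omega)$ lies in the graph of a continuous function, which is null. ■

**Lemma 2.2.** *Let $v\notin T(\partial\Omega)$. If $v\in I$, then $sv\in\Omega$ for all small $s>0$. If $v\notin I$, then $sv\notin\overline\Omega$ for all small $s>0$.*

**Proof** For some $a>0$, the connected set $G=\{sw:0<s<a,\ |w-v|<a\}$ misses $\partial\Omega$. Hence $G\subset\Omega$ or $G\cap\overline\Omega=\emptyset$. In the first case the curve $s\mapsto sv$ shows that $v\in I$. In the second case $v\notin I$, since any curve leaving $0$ with velocity $v$ lies in $G$ at small positive times. ■

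Under (N), the cone $I$ thus differs from an open cone by a null cone, and in particular is measurable.

## 3. Main Results

Let $\Sigma$ be the set of $g$-unit vectors in $I$, let $\sigma$ be surface measure on the unit sphere of $T_xM$, and let $d_x^2f$ be the Riemannian Hessian. Following Pal and Tewodrose, set

$$v_g(x)=\int_\Sigma\theta\,d\sigma(\theta),\qquad \partial_{v_g(x)}f(x)=d_xf(v_g(x)),\qquad c_\ell=\int_0^\infty e^{-r^2}r^\ell\,dr=\tfrac12\Gamma\Big(\frac{\ell+1}2\Big),$$

$$A_gf(x)=\tfrac12\int_\Sigma d_x^2f(\theta,\theta)\,d\sigma(\theta),\qquad r_{p,f}(x)=\int_\Sigma d_xf(\theta)\,d_xp(\theta)\,d\sigma(\theta).$$

**Standing assumptions.** $M$ is a smooth $d$-dimensional manifold with kinks, with a $C^2$ metric $g$. The point $x$ is an interior point, an LCDD border point, a cusp, or any other point satisfying (N). The distance $\rho$ is intrinsic or extrinsic, $p\in C^2(M)$ is a probability density, and $f\in C^3(M)\cap L^1(M,p\,\mathrm{vol}_g)$.

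**Theorem 3.1 (Expansion of the continuous operator).** *As $t\downarrow0$,*

$$L_tf(x)=-\frac{c_d}{\sqrt t}\Big(p(x)\,\partial_{v_g(x)}f(x)+\mathrm{Err}(t)\Big)-c_{d+1}\Big(p(x)A_gf(x)+r_{p,f}(x)\Big)+O(\sqrt t),$$

*with $\mathrm{Err}(t)=o(1)$. More precisely, there is a function $\omega(t)\to0$, independent of $f$ and $p$, such that*

$$\mathrm{Err}(t)=O\Big(\big(p(x)|d_xf|+\sqrt t\,\big)\,\omega(t)\Big).\tag{1}$$

Write $\mathcal D=-c_d\,p(x)\,\partial_{v_g(x)}f(x)$ for the leading coefficient.

**Theorem 3.2 (Discrete operator: limit in probability).** *If $t_n\to0$ and $nt_n^{d/2}\to\infty$, then $\sqrt{t_n}\,L_{n,t_n}f(x)\to\mathcal D$ in probability.*

**Theorem 3.3 (Discrete operator: almost sure limit).** *If $t_n\to0$ and $nt_n^{d/2}/\ln n\to\infty$, then $\sqrt{t_n}\,L_{n,t_n}f(x)\to\mathcal D$ almost surely.*

These contain Theorems 1.1–1.3 of Pal and Tewodrose (2025a). Section 4.2 compares the bandwidth conditions. In the proofs, $C$ and $c$ denote positive constants independent of $t$ and $n$.

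### 3.1 Coordinates and distance

Extend $g$ to a neighborhood of $0$ in $\mathbb R^d$. In the extrinsic case, do this by extending the embedding $\iota$ and pulling back the Euclidean metric.

A linear change of coordinates gives $g_{ij}(0)=\delta_{ij}$. The usual quadratic substitution $y^k=z^k-\frac12\sum_{i,j}\Gamma^k_{ij}(0)z^iz^j$ then makes the Christoffel symbols, and hence the first derivatives of $g$, vanish at $0$. Calling the new coordinates $y$ again, we have

$$g_{ij}(y)=\delta_{ij}+O(|y|^2),\tag{2}$$

and $d^2_xf$ is the coordinate Hessian at $0$. Put $W=\overline\Omega\cap\{|y|<\delta\}$. For small $\delta$, this is an open neighborhood of $x$ in $M$ with compact closure inside the chart.

**Lemma 3.4.** *If $\delta$ is small enough, then:*

1. *$\rho(y)\ge|y|-C|y|^3\ge|y|/2$ on $W$, and $\rho\ge\kappa$ on $M\setminus W$ for some $\kappa>0$;*
2. *$\rho(y)\le|y|+C|y|^3$ whenever the segment $[0,y]$ lies in $W$.*

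**Proof** *Intrinsic case.* Let $0<r\le\delta$. A curve from $x$ that leaves $\overline\Omega\cap\{|y|<r\}$ first does so at a point with $|y|=r$, because $\overline\Omega\cap\{|y|\le r\}$ is compact and hence closed in $M$. By (2), its length up to that time is at least $(1-Cr^2)r$. Choose $\delta$ with $C\delta^2\le\frac12$. Taking $r=|y|$ and $r=\delta$ gives item 1. Measuring the segment with (2) gives item 2.

*Extrinsic case.* For a unit vector $e$, the curve $\beta(s)=\iota(se)$ has $|\beta'(s)|^2=1+O(s^2)$ by (2). Thus $|\beta'(0)|=1$ and $\beta'(0)\perp\beta''(0)$. Taylor's formula gives $|\beta(s)-\beta(0)|^2=s^2+O(s^4)$ uniformly in $e$, which proves both bounds on $W$. The constant $\kappa$ exists because $\iota$ is a homeomorphism onto its image. ■

Fix such a $\delta$. It does not depend on $t$, $f$ or $p$.

### 3.2 Proof of Theorem 3.1

Put $\varepsilon=\sqrt t$, and define kernels on $\mathbb R^d$ by

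$$K_\varepsilon(v)=\begin{cases}e^{-\rho(\varepsilon v)^2/\varepsilon^2}&\text{if }\varepsilon v\in W,\\0&\text{otherwise,}\end{cases}\qquad\qquad K_0(v)=\mathbf 1_I(v)\,e^{-|v|^2}.$$

Both are at most $e^{-|v|^2/4}$, by Lemma 3.4.

Let $v\notin T(\partial\Omega)$ and apply Lemma 2.2. If $v\notin I$, then $K_\varepsilon(v)=0$ for small $\varepsilon$. If $v\in I$, then $[0,\varepsilon v]\subset W$ for small $\varepsilon$, so $\rho(\varepsilon v)/\varepsilon\to|v|$ by Lemma 3.4. By (N), therefore, $K_\varepsilon\to K_0$ almost everywhere. Dominated convergence gives

$$\omega(t):=\int_{\mathbb R^d}|K_\varepsilon-K_0|\,\big(|v|+|v|^2\big)\,dv\longrightarrow0.\tag{3}$$

By Taylor's formula and (2),

$$\big(f(y)-f(x)\big)\,p(y)\sqrt{\det g(y)}=F_1(y)+F_2(y)+O(|y|^3),$$

where

$$F_1(y)=p(x)\,d_xf(y),\qquad F_2(y)=\tfrac12p(x)\,d_x^2f(y,y)+d_xf(y)\,d_xp(y).$$

This holds near $0$, and hence on all of $W$ by compactness of its closure.

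The contribution of $M\setminus W$ to $L_tf(x)$ has absolute value at most

$$\varepsilon^{-d-2}e^{-\kappa^2/\varepsilon^2}\big(|f(x)|+\|f\|_{L^1(p\,\mathrm{vol}_g)}\big)=O(\varepsilon).$$

On $W$, substitute $y=\varepsilon v$. Since $\int K_\varepsilon|v|^3\,dv\le C$, we obtain

$$-L_tf(x)=\int_{\mathbb R^d}K_\varepsilon\,\big(\varepsilon^{-1}F_1+F_2\big)\,dv+O(\varepsilon).\tag{4}$$

Write $K_\varepsilon=K_0+(K_\varepsilon-K_0)$ in (4). As $F_j$ is homogeneous of degree $j$, polar coordinates give

$$\int K_0F_1\,dv=c_d\,p(x)\,\partial_{v_g(x)}f(x),\qquad\int K_0F_2\,dv=c_{d+1}\big(p(x)A_gf(x)+r_{p,f}(x)\big).$$

The remaining integral equals $c_d\,\varepsilon^{-1}\mathrm{Err}(t)$, where

$$\mathrm{Err}(t):=\frac1{c_d}\int(K_\varepsilon-K_0)(F_1+\varepsilon F_2)\,dv.$$

By (3), this satisfies (1). ■

### 3.3 Proof of Theorems 3.2 and 3.3

We use Bernstein's inequality (Boucheron et al., 2013, Chapter 2): if $Z_1,\dots,Z_n$ are i.i.d. with $|Z_j-\mathbb EZ_j|\le b$ and variance at most $s^2$, then for $u>0$,

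$$\mathbb P\Big(\Big|\frac1n\sum_{j=1}^nZ_j-\mathbb EZ_1\Big|\ge u\Big)\le2\exp\Big(-\frac{nu^2}{2s^2+2bu/3}\Big).$$

Put $\varepsilon=\sqrt{t_n}$ and write

$$S_n:=\sqrt{t_n}\,L_{n,t_n}f(x)=\frac1{n\varepsilon^d}\sum_{j=1}^nY_j,\qquad Y_j=e^{-\rho(X_j)^2/\varepsilon^2}\,\frac{f(x)-f(X_j)}\varepsilon.$$

By Theorem 3.1, $\mathbb ES_n\to\mathcal D$. Split $S_n=N_n+R_n$, where $N_n$ collects the samples in $W$ and $R_n$ the others. Then

$$|R_n|\le\varepsilon^{-d-1}e^{-\kappa^2/\varepsilon^2}\cdot\frac1n\sum_{j=1}^n|f(x)-f(X_j)|.\tag{5}$$

The first factor tends to $0$. The second has constant finite mean, and converges almost surely by the strong law of large numbers. So $R_n\to0$ almost surely and in $L^1$, and $\mathbb EN_n\to\mathcal D$.

On $W$ we have $|f(x)-f(y)|\le C|y|$. By Lemma 3.4,

$$|Y_j|\le C|v|\,e^{-|v|^2/4}\qquad\text{when }X_j=\varepsilon v\in W.\tag{6}$$

The density $p\sqrt{\det g}$ is bounded on $W$. Hence $Z_j=Y_j\mathbf 1_W(X_j)$ satisfies $|Z_j|\le C$ and $\mathbb EZ_j^2\le C\varepsilon^d$. For $0<\eta\le1$, Bernstein's inequality with $u=\eta\varepsilon^d$ gives

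$$\mathbb P\big(|N_n-\mathbb EN_n|\ge\eta\big)\le2\exp\big(-c\,\eta^2\,nt_n^{d/2}\big).$$

If $nt_n^{d/2}\to\infty$, this tends to $0$, which proves Theorem 3.2. If $nt_n^{d/2}/\ln n\to\infty$, it is summable for every $\eta$, and the Borel–Cantelli lemma proves Theorem 3.3. ■

## 4. Special Cases and the Choice of Bandwidth

The proofs above are complete. This section records consequences and compares hypotheses.

### 4.1 Particular points and kernels

**The constant term.** An unspecified $o(1)$ multiplied by $t^{-1/2}$ could hide the constant term of the expansion. The bound (1) excludes this when $p(x)\,d_xf=0$. In that case $L_tf(x)\to-c_{d+1}\big(p(x)A_gf(x)+r_{p,f}(x)\big)$.

**Interior points.** Take $W$ to be a full ball. For $|v|<\delta/\varepsilon$, Lemma 3.4 and the mean value theorem give $|K_\varepsilon-K_0|\le C\varepsilon^2|v|^4e^{-|v|^2/4}$. The other $v$ contribute an exponentially small amount to (3), so $\omega(t)=O(t)$. Also $v_g(x)=0$ and $c_{d+1}\int_\Sigma\theta_i\theta_j\,d\sigma=\frac12\pi^{d/2}\delta_{ij}$. We recover the classical formula

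$$L_tf(x)=-\frac{\pi^{d/2}}4\big(p\,\Delta_gf+2\langle\nabla p,\nabla f\rangle\big)(x)+O(\sqrt t).$$

**The planar example.** Pal and Tewodrose (2025a) test the region $\{y_2\le\sqrt{y_1},\ y_1\ge0\}$ at the origin. There $T(\partial\Omega)$ is the vertical axis, so (N) holds. Up to a null set, $I$ is the right half-plane, so $v_g(0)=(2,0)$. For $f=y_1+y_2$ this gives $\mathcal D=-\frac{\sqrt\pi}2\,p(0)$.

**Other kernels.** Replace $e^{-r}$ by a non-increasing $k:[0,\infty)\to[0,\infty)$ with $0<\int_0^\infty k(r^2)r^{d+2}\,dr<\infty$, and put $c_\ell=\int_0^\infty k(r^2)r^\ell\,dr$. The three theorems hold with the same proofs. The dominating function becomes $k(|v|^2/4)$. By monotonicity, $k$ is continuous at $|v|^2$ for almost every $v$, and $k(r^2)=O(r^{-d-3})$. This decay controls the contribution of $M\setminus W$ and makes the bound in (6) bounded and square integrable.

### 4.2 The bandwidth conditions

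Pal and Tewodrose assume that $f(X_1)$ is $\alpha$-subexponential for some $\alpha\in(0,2]$. They require $a_n\to\infty$ for convergence in probability, and $a_n^\alpha/\ln n\to\infty$ for almost sure convergence. The quantity $a_n$ is

- $\big(nt_n^{(d+1)/2}\big)^{1/2}$ in (2025a);
- $\sqrt n\,t_n^{(d+1)/2}$ in (2025b);
- $nt_n^{(d+1)/2}$ in the improvement for $\alpha\le1$, as formulated in (2025b).

In each case $a_n^\alpha\le nt_n^{d/2}$ as soon as $t_n\le1\le a_n$. Their hypotheses therefore imply those of Theorems 3.2 and 3.3. The condition in Theorem 3.2 cannot be weakened in general.

**Proposition 4.1.** *Under the standing assumptions, suppose that $\mathcal D\ne0$, $t_n\to0$, and $S_n\to\mathcal D$ in probability. Then $nt_n^{d/2}\to\infty$.*

**Proof** Suppose $n\varepsilon^d\le\Lambda$ along a subsequence, and work along it. For fixed $R$, let $B=\{y\in W:|y|<R\varepsilon\}$ and $q=\mathbb P(X_1\in B)\le CR^d\varepsilon^d$. Let $E_n$ be the event that none of $X_1,\dots,X_n$ lies in $B$. For large $n$ we have $q\le\frac12$, so

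$$\mathbb P(E_n)=(1-q)^n\ge e^{-2CR^d\Lambda}.$$

By (6) on $W$, and the estimate used in (5) off $W$,

$$\mathbb E\big(|S_n|\,\big|\,E_n\big)\le\frac{\mathbb E\big(|Y_1|\mathbf 1_{X_1\notin B}\big)}{(1-q)\,\varepsilon^d}\le C\int_{|v|\ge R}|v|\,e^{-|v|^2/4}\,dv+o(1),$$

with $C$ independent of $R$. Choose $R$ so that this is at most $|\mathcal D|/4$ for large $n$. Markov's inequality gives $\mathbb P(|S_n|\le|\mathcal D|/2)\ge\frac12\mathbb P(E_n)$. This stays bounded away from $0$, a contradiction. ■

The improvement for $\alpha\le1$ must therefore be read as in (2025b). Replacing $\sqrt n$ by $n$ literally in the formula of (2025a) would give $a_n=nt_n^{(d+1)/4}$. For $d\ge2$ this would allow $t_n=n^{-2/d}$, for which convergence fails whenever $\mathcal D\neq0$.

## 5. Historical Context and Outlook

Pointwise consistency on smooth manifolds goes back to work including Belkin and Niyogi (2008) and Hein et al. (2007). The latter already apply Bernstein's inequality to graph Laplacians. The condition $nt_n^{d/2}\to\infty$ is the familiar one from kernel density estimation (Parzen, 1962, for $d=1$). Belkin et al. (2012) identified the $t^{-1/2}$ term at boundaries, edges and intersections.

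Rescaling a kernel integral and expanding the integrand is also standard. Akwei et al. (2025) do this for general kernels on subsets of $\mathbb R^d$, allowing certain boundary singularities, and they prove a central limit theorem for the fluctuations under the bandwidth condition of Theorem 3.2. Brosse and Dalalyan (2026) rescale to the tangent cone to expand Gaussian smoothings of measures on manifolds with corners. Both works use kernels of a Euclidean displacement, so shortest paths obstructed by the border do not arise there.

Manifolds with kinks, the expansion and its coefficients are due to Pal and Tewodrose (2025a,b). So is the use, in this setting, of a blow-up of the domain to a cone. The Lipschitz computation in Lemma 2.1 is a version of one in their Proposition 2.11. No result of theirs is assumed here, and the two proofs compare as follows.

| Step | Pal and Tewodrose (2025b) | This proof |
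|---|---|---|
| Border | Comparison of inward, feasible and Bouligand cones, and non-fluctuating boundaries (§§2.3–2.4) | Condition (N) and connectedness |
| Distance | Extension of the manifold and exponential coordinates (§§3.5, 4.2) | A quadratic change of chart and two length bounds |
| Localization | An auxiliary exponent $\eta$ (§4.1) | One fixed neighborhood |
| Extrinsic kernel | A separate argument (§5) | One paragraph of Lemma 3.4 |
| Sampling | Concentration for $\alpha$-subexponential variables (§7) | The strong law and Bernstein's inequality for bounded variables |

The longer paper also states a curvature bound for the error at twice directionally differentiable border points. That refinement is not among the theorems of (2025a) and is not treated here. By (1), any rate for the purely geometric quantity $\omega(t)$ gives a rate for the operator, so estimating $\omega$ under quantitative assumptions on the border is a natural next step.

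## References

Bernard Akwei, Luke G. Rogers, and Alexander Teplyaev. Distributional convergence of the empirical Laplacians with integral kernels on domains with boundaries, 2025. arXiv:2503.05633.

Mikhail Belkin and Partha Niyogi. Towards a theoretical foundation for Laplacian-based manifold methods. *Journal of Computer and System Sciences*, 74(8):1289–1308, 2008.

Mikhail Belkin, Qichao Que, Yusu Wang, and Xueyuan Zhou. Toward understanding complex spaces: graph Laplacians on manifolds with singularities and boundaries. In *Conference on Learning Theory*, PMLR 23, 2012. arXiv:1211.6727.

Stéphane Boucheron, Gábor Lugosi, and Pascal Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

Nicolas Brosse and Arnak S. Dalalyan. Boundary-layer asymptotics for Gaussian-smoothed singular measures, 2026. arXiv:2607.04514.

Matthias Hein, Jean-Yves Audibert, and Ulrike von Luxburg. Graph Laplacians and their convergence on random neighborhood graphs. *Journal of Machine Learning Research*, 8:1325–1368, 2007.

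Susovan Pal and David Tewodrose. Manifolds with non-smooth boundaries and asymptotics of the graph Laplacian. *Proceedings of Machine Learning Research*, 325:246–250, 2025a.

Susovan Pal and David Tewodrose. Manifolds with kinks and the asymptotic behavior of the graph Laplacian operator with Gaussian kernel, 2025b. arXiv:2507.07751, version dated January 19, 2026.

Emanuel Parzen. On estimation of a probability density function and mode. *Annals of Mathematical Statistics*, 33(3):1065–1076, 1962.
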